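# THE COST OF AN UNKNOWN VARIANCE FUNCTION IN QUASI-LIKELIHOOD: ONE COVARIATE VERSUS SEVERAL

Claude

*Autonomous unpublished manuscript*

Nonparametric quasi-likelihood recovers the limiting covariance that is available when the variance function is known. We determine how fast any estimator can approach this benchmark. The link is known, the slope vector is nonzero, the errors have eight bounded moments, and the variance is an unknown positive function of the mean with $s\ge2$ derivatives. The $d$ covariates are random, with an unknown smooth positive density on a ball. For positive definite quadratic loss, and with sufficiently wide bounds defining the model, the minimax excess of the normalized risk over the benchmark has exact order $n^{-2s/(2s+1)}$ if $d=1$, but exact order $n^{-1}$ if $d\ge2$. With two or more covariates, an unknown variance function therefore has only a parametric cost. The estimator builds its weights by integrating third moments. When these weights are wrong, a quadratic estimating function gains more than they lose. For the intercept alone, the nonparametric cost remains in every dimension.

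*AMS subject classifications.* 62C20, 62G20, 62J12.

*Key words and phrases.* Variance function, quasi-likelihood, second-order minimax risk, quadratic estimating function, skewness, van Trees inequality.

## 1. Introduction

In the model of Wedderburn (1974), a response has mean $\mu=g(\mathbf x^\top\beta)$ and variance $\sigma^2(\mu)$. If $\sigma^2(\cdot)$ is known, the quasi-likelihood estimator has asymptotic covariance $\Sigma^{-1}/n$, where $\Sigma$ is the quasi-information [McCullagh (1983)]. Chiou and Müller (1999) obtained the same limit for an unknown, twice differentiable variance function, by smoothing squared residuals against fitted means. Related first-order results are due to Carroll (1982), Robinson (1987) and Lian, Liang and Carroll (2015).

Such results leave open how much is lost at sample size $n$. For parametric variance models, the relative correction to the covariance is of order $1/n$ [Rothenberg (1984), Carroll, Wu and Ruppert (1988)]. For particular estimators with smoothed weights, Carroll and Härdle (1989) and Linton (1996) found corrections that vanish more slowly. In other semiparametric models, the second-order minimax term has the order of the risk for estimating the nuisance function [Golubev and Härdle (2000), Dalalyan, Golubev and Tsybakov (2006)]. All of this suggests an unavoidable cost of $n^{-4/5}$ when the variance function has two derivatives.

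We show, for the random design model of Section 2 and positive definite quadratic loss, that this prediction is correct for one covariate and false for two or more. In the latter case the exact order is $1/n$. The reason is that the variance depends on the covariates only through the mean.

The argument turns on the identity
$$E\{(Y-\mu)^3\mid X\}=\sigma^2(\mu)\,(\sigma^2)'(\mu),\tag{1.1}$$
which holds in exponential families and which we do not assume. If it holds, then $\sigma^4$ is an integral of third moments and can be estimated at the root-$n$ rate. If it fails, weights built in this way are inconsistent. However, squared residuals then carry information about the direction of the slope vector that quasi-likelihood leaves unused. After finitely many coefficients have been corrected, this gain exceeds the loss, uniformly over the model. With one covariate the direction is only a sign, and there is nothing to gain.

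It is classical that quadratic estimating functions can improve on quasi-likelihood when (1.1) fails and the variance function is specified; see Crowder (1987), Firth (1987), Godambe and Thompson (1989) and Wefelmeyer (1996). We also borrow sample splitting from Schick (1986) and Newey and Robins (2018), and the estimation of quadratic functionals through pairs from Bickel and Ritov (1988). The lower bounds keep the remainder in the van Trees argument [Gill and Levit (1995)]. What appears to be new is that the quadratic gain can cancel the entire nonparametric cost, with no structural assumption on the skewness.

Section 2 gives the model and Section 3 the estimator. The main result, Theorem 4.1(b), and matching lower bounds are in Section 4. Section 5 treats examples, including single coefficients. Section 6 contains the proofs.

## 2. Quasi-likelihood model and regret

Let $B$ be the closed unit ball of $\mathbb R^d$ and $\lambda$ the uniform probability on $B$. We observe $n$ independent copies of $(X,Y)\in B\times\mathbb R$. Put $\mathbf X=(1,X^\top)^\top$ and $\beta=(\beta_0,\dots,\beta_d)^\top$. Write the slope vector as $(\beta_1,\dots,\beta_d)^\top=ru$, with $r\geq0$ and $|u|=1$, and let $T=u^\top X$. Here $|\cdot|$ is the Euclidean norm of a vector or array. Fix an integer $s\ge2$ and a constant $M>1$.

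**(M1)** $Y=\mu+\varepsilon$, where $\mu=g(\eta)$, $\eta=\mathbf X^\top\beta$ and $E(\varepsilon\mid X)=0$. The known link has $s+1$ continuous derivatives on $\mathbb R$, and $g'>0$. The parameter lies in a known compact set $\Theta$ with nonempty interior, on which $r>0$.

**(M2)** $E(\varepsilon^2\mid X)=\sigma^2(\mu)=v(T)$, where $v(t)=\sigma^2(g(\beta_0+rt))$. On $[-1,1]$ we have $1/M\le v\le M$, and the first $s$ derivatives of $v$ are continuous and bounded by $M$.

**(M3)** $E(\varepsilon^8\mid X)\le M$.

**(M4)** $X$ has a density $f$ with respect to $\lambda$, with $1/M\le f\le M$. Its partial derivatives up to order $d$ are continuous and bounded by $M$.

Let $\mathcal P$ be the class of all such laws, and $\mathcal U$ the subclass with $f\equiv1$. For $s=2$, the differentiability of the link and variance function is that assumed by Chiou and Müller (1999). They use a fixed design and fewer moments. The third moment $\kappa(X)=E(\varepsilon^3\mid X)$ need not be continuous or a function of the mean.

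The quasi-score and quasi-information are
$$S=\sum_{i=1}^nS_i,\qquad S_i=a^*(X_i)\varepsilon_i\mathbf X_i,\qquad a^*(X)=\frac{g'(\eta)}{v(T)},\qquad \Sigma=E S_1S_1^\top .$$
The eigenvalues of $\Sigma$ lie in a known interval $[1/M',M']$. For a nonzero positive semidefinite matrix $W$, let $|y|_W^2=y^\top Wy$. Define the regret and the minimax regret by
$$\operatorname{Reg}_n(\hat\beta,P)=nE_P|\hat\beta-\beta|_W^2-\operatorname{tr}(W\Sigma^{-1}),\qquad
R_n(\mathcal Q)=\inf_{\hat\beta}\sup_{P\in\mathcal Q}\operatorname{Reg}_n(\hat\beta,P).\tag{2.1}$$
By Lemma 6.1, the fit that uses the true weights $a^*$ has regret $O(1/n)$ in absolute value.

The availability of the quadratic gain is measured by a number $\gamma$, defined by
$$\Pi=\begin{pmatrix}0&0\\0&I_d-uu^\top\end{pmatrix},\qquad \Omega=\Sigma^{-1}W\Sigma^{-1},\qquad \gamma=\frac{\operatorname{tr}(\Pi\Omega)}{d+1}.\tag{2.2}$$
For $\delta>0$ let $\mathcal P_\delta=\{P\in\mathcal P:\gamma\ge\delta\}$. If $d=1$, then $\Pi=0$ and $\gamma=0$. If $d\ge2$ and $W$ is positive definite, then $\mathcal P_\delta=\mathcal P$ for small $\delta$, because $\operatorname{tr}\Pi=d-1$.

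## 3. Variance function estimation from third moments

Put $Z=\Pi\mathbf X$. Under $\lambda$, for every unit vector $u$, the index $T$ has the law $\pi(dt)\propto(1-t^2)^{(d-1)/2}dt$. Moreover,
$$E_\lambda(Z\mid T)=0,\qquad E_\lambda(Z\mathbf X^\top\mid T)=\frac{1-T^2}{d+1}\,\Pi,\qquad |Z|^2\le1-T^2.\tag{3.1}$$
We write $\|\cdot\|$ for the norm of $L^2(\pi)$ or $L^2(\lambda)$, and $\|\psi\|_*^2=\int(1-t^2)\psi^2d\pi$.

The orthonormal polynomials $p_0,p_1,\dots$ of $\pi$ satisfy Gegenbauer's equation
$$(1-t^2)p_k''-(d+1)tp_k'+\nu_kp_k=0,\qquad \nu_k=k(k+d).\tag{3.2}$$
Integration by parts gives, for continuously differentiable $F$,
$$\int(1-t^2)F'p_k'\,d\pi=\nu_k\int Fp_k\,d\pi .\tag{3.3}$$
For a finite sequence $b=(b_k)_{k\ge1}$, set $\psi_b=\sum b_kp_k'/\nu_k$. Then $\|\psi_b\|_*^2=\sum b_k^2/\nu_k$.

For $P\in\mathcal P_\delta$, define
$$U_k=\int v^2p_k\,d\pi,\qquad H_k=\frac1{\nu_k}\int p_k'(T)Z^\top\chi\,d\lambda,\qquad \chi=\frac{2r}{\gamma}g'(\eta)\kappa(X)\,\Omega\mathbf X,\tag{3.4}$$
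with $k\ge0$ for $U_k$ and $k\ge1$ for $H_k$. Under (1.1) we have $rg'(\eta)\kappa=vv'$, so (3.1) and (3.3) give $H_k=U_k$. In general, fix an integer $1\le m<n$ and put
$$D_k=(H_k-U_k)1_{\{m<k\le n\}},\qquad \Delta=|D|.\tag{3.5}$$

We shall use weighted fits. Let $\Theta'$ be a closed ball containing all points within distance one of $\Theta$. For a positive function $a$ on $B$ and a subsample $\mathcal I$, let $\hat\beta_{\mathcal I}(a)$ minimize the convex function
$$\beta'\mapsto\sum_{i\in\mathcal I}a(X_i)\int_0^{\mathbf X_i^\top\beta'}\{g(t)-Y_i\}\,dt,\qquad\beta'\in\Theta'.\tag{3.6}$$

Divide the sample into three folds, and each fold into six blocks, as evenly as possible. The following steps are carried out in each fold. The symbol "ave" denotes an average over the block in use.

*Block 1.* Let $\tilde\beta$ be the fit (3.6) with $a\equiv1$. Define $\tilde r,\tilde u,\tilde\Pi,\tilde T,\tilde Z,\tilde\eta,\tilde\mu$ by substituting $\tilde\beta$ for $\beta$, and put $\tilde\varepsilon=Y-\tilde\mu$. If $\tilde r=0$, take any fixed unit vector for $\tilde u$.

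*Blocks 2 and 3.* These give independent estimates $\hat w_1,\hat w_2$ of $1/f$. Put $h=n^{-1/(2d)}$ and $B_x=\{y\in B:|y-x|\le h\}$. Let $\ell_x$ vanish off $B_x$. On $B_x$, let it be the polynomial of degree less than $d$ such that $\int\ell_xp\,d\lambda=p(x)$ for all polynomials $p$ of degree less than $d$. Set
$$\hat w(x)=\phi\{\operatorname{ave}\ell_x(X_i)\},$$
where $\phi$ is a fixed bounded function with two bounded continuous derivatives, and $\phi(y)=1/y$ on $[1/M,M]$.

*Blocks 4 and 5.* Partition $[-1,1]$ into $\lceil\sqrt n\rceil$ intervals of equal $\pi$-measure. On each interval, let $\check v$ be the mean of those $\tilde\varepsilon_i^2$ in block 4 whose $\tilde T_i$ falls there, truncated to $[1/M,M]$. Use the value one for empty intervals. On block 5 compute
$$\operatorname{ave}\ g'(\tilde\eta_i)^2\,\mathbf X_i\mathbf X_i^\top\left\{\frac2{\check v(\tilde T_i)}-\frac{\tilde\varepsilon_i^2}{\check v(\tilde T_i)^2}\right\}.\tag{3.7}$$
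Truncate its eigenvalues to $[1/M',M']$ to obtain $\tilde\Sigma$. Put $\tilde\Omega=\tilde\Sigma^{-1}W\tilde\Sigma^{-1}$ and $\tilde\gamma=\max\{\delta,\operatorname{tr}(\tilde\Pi\tilde\Omega)/(d+1)\}$.

*Block 6.* Now partition $[-1,1]$ into $n$ intervals of equal $\pi$-measure. Let $K(t,t')$ equal $n$ if $t,t'$ lie in the same interval, and zero otherwise. Define
$$\hat U_k=\operatorname*{ave}_{i\ne j}\ p_k(\tilde T_i)K(\tilde T_i,\tilde T_j)\,\hat w_1(X_i)\hat w_2(X_j)\,\tilde\varepsilon_i^2\tilde\varepsilon_j^2,$$
$$\hat H_k=\frac{2\tilde r}{\tilde\gamma\nu_k}\operatorname{ave}\ \hat w_1(X_i)\,p_k'(\tilde T_i)\,(\tilde Z_i^\top\tilde\Omega\mathbf X_i)\,g'(\tilde\eta_i)\,\tilde\varepsilon_i^3,$$
and $\hat D_k=(\hat H_k-\hat U_k)1_{\{m<k\le n\}}$. The variance function estimate $\hat v$ is the square root of
$$\sum_{k=0}^m\hat U_kp_k+\sum_{k=m+1}^n\hat H_kp_k,\quad\text{truncated to }[M^{-2},M^2].\tag{3.8}$$
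It yields the weight function $\hat a(X)=g'(\tilde\eta)/\hat v(\tilde T)$. For a function $v_0$ and a finite sequence $b$, define also the quadratic estimating function
$$Q(v_0,b)=\operatorname{ave}\ \hat w_1(X_i)\,v_0(\tilde T_i)\,\psi_b(\tilde T_i)\,\tilde Z_i\,\{\tilde\varepsilon_i^2-v_0(\tilde T_i)\}.\tag{3.9}$$

Call the folds $\mathcal A,\mathcal B,\mathcal C$, and let subscripts show where a quantity is computed. Form
$$\hat\beta_{\mathcal C}(\hat a_{\mathcal A})-m\,\tilde\Sigma_{\mathcal A}^{-1}\,Q_{\mathcal C}(\hat v_{\mathcal A},\hat D_{\mathcal B}).\tag{3.10}$$
The estimator $\hat\beta^{(m)}$ is the average of (3.10) over the three cyclic assignments of the folds, with weights proportional to the size of $\mathcal C$. The integer $m$ will stay fixed as $n$ grows.

For comparison, let $\hat\beta^\circ$ be the same average with the second term of (3.10) omitted and with $\hat v$ replaced by an ordinary smoother,
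$$\sum_{k=0}^{k_n}p_k\operatorname{ave}\{\hat w_1(X_i)p_k(\tilde T_i)\tilde\varepsilon_i^2\},\qquad k_n=\lceil n^{1/(2s+1)}\rceil,\tag{3.11}$$
truncated to $[1/M,M]$. This is a split-sample version of nonparametric quasi-likelihood.

## 4. Asymptotic properties

All statements are for sufficiently large $n$. Positive constants $c,C$ and constants in $O(\cdot)$ may depend on $d,s,g,\Theta,M,W,\delta$. They do not depend on $n$, $P$, $m$ or a coefficient index $k$.

The first result shows that $\Delta$ controls both the error in the weights and the size of the correction.

**LEMMA 4.1.** *For $P\in\mathcal P_\delta$,*
$$E\|\hat v-v\|^2\le C\Big(\Delta^2+\frac mn\Big),\qquad E\|\psi_{\hat D}\|_*^2\le C\Big(\frac{\Delta^2}{m^2}+\frac1n\Big),\qquad |E\hat D-D|^2\le\frac Cn.$$

**THEOREM 4.1.** (a) *For all $P\in\mathcal P$, $\operatorname{Reg}_n(\hat\beta^\circ,P)\le Cn^{-2s/(2s+1)}$.*

(b) *For each $\delta>0$ there is a constant $m_0$ such that, for $m_0\le m<n$ and all $P\in\mathcal P_\delta$,*
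$$\operatorname{Reg}_n(\hat\beta^{(m)},P)\le\frac{Cm^2}{n}-\Delta^2 .\tag{4.1}$$

The lower bounds hold even if the design is known to be uniform.

**THEOREM 4.2.** *There is $M_0=M_0(d,s,g,\Theta,W)$ such that the following hold for $M\ge M_0$.*

(a) *Suppose that $W\Pi=0$ at some interior point of $\Theta$. Then $R_n(\mathcal U)\ge cn^{-2s/(2s+1)}$, and*
$$\inf_{\hat\beta}\sup_{P\in\mathcal U}\ nE_P\big|\hat\beta-\beta-\Sigma^{-1}S/n\big|_W^2\ge cn^{-2s/(2s+1)}.\tag{4.2}$$

(b) *For any nonzero positive semidefinite $W$, $R_n(\mathcal U)\ge c/n$.*

Together with the remarks after (2.2), the theorems give the exact order.

**COROLLARY 4.1.** *Under* (M1)–(M4), *if $W$ is positive definite and $M\ge M_0$, then*
$$R_n(\mathcal P)\asymp\begin{cases}n^{-2s/(2s+1)},&d=1,\\ n^{-1},&d\ge2.\end{cases}$$

Thus two covariates and two derivatives give a smaller order of regret than one covariate and any finite number of derivatives.

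## 5. Examples

Throughout this section $M\ge M_0$.

*The intercept.* For the loss $(\hat\beta_0-\beta_0)^2$ we have $W\Pi=0$ everywhere. Hence $R_n(\mathcal P)\asymp n^{-2s/(2s+1)}$ for every $d$. In particular, no estimator satisfies the matrix inequality
$$nE(\hat\beta-\beta)(\hat\beta-\beta)^\top\le\Sigma^{-1}+o(n^{-2s/(2s+1)})\,I$$
uniformly over $\mathcal P$. The parametric order in Corollary 4.1 requires a trade between directions.

Chiou and Müller (1999) prove efficiency by showing that their estimator differs from the known-variance estimator by $o_p(n^{-1/2})$. For $s=2$, (4.2) shows that no estimator tracks the linear expansion of the latter with normalized mean squared error uniformly $o(n^{-4/5})$. Nevertheless, when $d\ge2$, its limiting total risk can be matched or beaten up to $O(1/n)$.

*One slope.* Take the loss $(\hat\beta_1-\beta_1)^2$ and $d\ge2$. On $\mathcal U$, (3.1) shows that $\Sigma\Pi=\Pi\Sigma$ is a scalar multiple of $\Pi$, so $\gamma\asymp1-u_1^2$. If $\Theta$ has an interior point with $\beta_2=\dots=\beta_d=0$, then $R_n(\mathcal U)\asymp n^{-2s/(2s+1)}$. If no point of $\Theta$ has $\beta_2=\dots=\beta_d=0$, compactness gives $R_n(\mathcal U)\asymp1/n$. The nonparametric cost for one slope therefore disappears when some other covariate is sure to be active.

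*Two kinds of errors.* Let $P\in\mathcal P_\delta$ and fix $m\ge m_0$. Under (1.1), $\Delta=0$ and $\hat v$ is root-$n$ consistent in $L^2(\pi)$. For symmetric errors, $H_k=0$, and $\Delta$ tends to the distance of $v^2$ from the polynomials of degree at most $m$. If this distance is positive, (4.1) shows that $\hat\beta^{(m)}$ beats the benchmark already at first order.

The construction is meant to identify the order of the regret. We do not claim semiparametric efficiency or good small-sample constants. Ellipsoidal designs reduce to the ball by an affine map, but other supports are not covered.

## 6. Proofs and auxiliary results

For a subsample $\mathcal I$, write $S_{\mathcal I}=\sum_{i\in\mathcal I}S_i$.

**LEMMA 6.1.** *Let $\mathcal I$ have size $N\asymp n$. Let $a$ be nonrandom and lie between two fixed positive constants. Put $z=\hat\beta_{\mathcal I}(a)-\beta$ and $\rho=\|a-a^*\|+n^{-1/2}$. Then, uniformly over $a$ and $\mathcal P$,*
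$$E|z|^6\le Cn^{-3},\qquad E(zS_{\mathcal I}^\top)=I+O(1/n),$$
$$nE|z-\Sigma^{-1}S_{\mathcal I}/N|^2\le C\rho^2,\qquad Ez=z^*/N+O(\rho/n),$$
*where $z^*$ is a bounded vector that does not depend on $a$.*

PROOF. Let $\Psi(\beta')=\operatorname{ave}a\mathbf X\{Y-g(\mathbf X^\top\beta')\}$. Define
$$\hat J_1=\operatorname{ave}ag'(\eta)\mathbf X\mathbf X^\top,\qquad \hat J_2[y]=\operatorname{ave}ag''(\eta)(\mathbf X^\top y)^2\mathbf X,$$
and let $J_1,J_2$ be their expectations. By Hoeffding's inequality, $\operatorname{ave}\mathbf X\mathbf X^\top\ge cI$ outside an event of probability $O(e^{-cn})$. When this bound holds, strong convexity of (3.6) gives $|z|\le C|\Psi(\beta)|$. Since $z$ is always bounded, Rosenthal's inequality shows that
$$\zeta=|z|+|\Psi(\beta)|+|\hat J_1-J_1|+|\hat J_2-J_2|\quad\text{satisfies}\quad E\zeta^6\le Cn^{-3}.$$

If $|z|<1$, the minimizer is interior and $\Psi(\beta+z)=0$. Otherwise $|\Psi(\beta+z)|\le C\zeta\le C\zeta|z|^2$. In both cases Taylor's formula gives
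$$J_1z=\Psi(\beta)-(\hat J_1-J_1)z-\tfrac12J_2[z]+O(\zeta|z|^2).$$
Hence $z=z_1+O(\zeta^2)$ with $z_1=J_1^{-1}\Psi(\beta)$. Substituting this back,
$$z=z_1+z_2+O(\zeta^3),\qquad z_2=-J_1^{-1}\{(\hat J_1-J_1)z_1+\tfrac12J_2[z_1]\}.$$

Since $a^*v=g'$, we have $E(z_1S_{\mathcal I}^\top)=I$. The expectation of a product of three centered averages is $O(n^{-2})$, so $E(z_2S_{\mathcal I}^\top)=O(1/n)$. The remainder contributes $O(1/n)$ by the Cauchy–Schwarz inequality. This proves the second assertion.

The third follows from $z=z_1+O(\zeta^2)$ and $|J_1-\Sigma|\le C\|a-a^*\|$. Finally, $E(\varepsilon\mid X)=0$ gives
$$NEz_2=-\tfrac12J_1^{-1}EJ_2[J_1^{-1}a\mathbf X\varepsilon].$$
This is bounded and Lipschitz in $a$ for the norm $\|\cdot\|$. Take $z^*$ to be its value at $a^*$. □

From now on let $e=|\tilde\beta-\beta|$. It is bounded, $Ee^4\le Cn^{-2}$, and $|\tilde u-u|\le2e/r$. For an observation outside block 1,
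$$\begin{aligned}V(X):=E(\tilde\varepsilon^2\mid X,\tilde\beta)&=v(T)+(\mu-\tilde\mu)^2\\&=v(\tilde T)+v'(\tilde T)(u-\tilde u)^\top X+O(e^2)=v(\tilde T)+O(e),\end{aligned}\tag{6.1}$$
$$E(\tilde\varepsilon^3\mid X,\tilde\beta)=\kappa(X)+O(e),\qquad E(\varepsilon\tilde\varepsilon^2\mid X,\tilde\beta)=\kappa(X)+O(e).\tag{6.2}$$
Given $\tilde\beta$, the index $\tilde T$ has law $\pi$ under $\lambda$, and (3.1) holds with tildes.

**LEMMA 6.2.** *The functions $\omega_l=f\hat w_l$, $l=1,2$, are uniformly bounded. For nonrandom $F\in L^2(\lambda)$,*
$$\sup_x|E\omega_l(x)-1|\le Cn^{-1/2},\qquad \operatorname{var}\int F\omega_l\,d\lambda\le C\|F\|^2/n.$$

PROOF. The set $B_x$ contains a ball of radius $h/2$. Equivalence of norms on polynomials of bounded degree therefore gives $|\ell_x|\le Ch^{-d}$. As an estimate of $f(x)$, $\operatorname{ave}\ell_x(X_i)$ has bias $O(h^d)$ and variance $O(1/(nh^d))$. Both are $O(n^{-1/2})$. A second-order expansion of $\phi$ proves the first bound.

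Replacing $X_i$ by an independent copy $X_i'$ changes $\int F\omega_l\,d\lambda$ by at most $C\{\bar F(X_i)+\bar F(X_i')\}/n$, where $\bar F(y)=h^{-d}\int_{B_y}|F|\,d\lambda$. Young's inequality gives $\|\bar F\|\le C\|F\|$. By the Efron–Stein inequality, the variance is at most half the sum of the mean squared changes. This gives the second bound. □

**LEMMA 6.3.** *Uniformly over $\mathcal P$, $E|\tilde\Sigma-\Sigma|^2\le C/n$.*

PROOF. Condition on block 1. On each interval used for $\check v$, let $\bar v$ be the mean of $\tilde\varepsilon^2$ given that $\tilde T$ falls there. If the interval has length $h_j$, then $|\bar v-v|\le C(h_j+e)$ on it, by (6.1). Since $\sum h_j^2\le4$, we obtain $\|\bar v-v\|^2\le C(n^{-1/2}+e^2)$.

The count $N_j$ in the interval is binomial with mean at least $c\sqrt n$. Before truncation, (M3) gives
$$E|\check v-\bar v|^4\le CE(1+N_j)^{-2}\le C/n$$
there. Truncation does not increase the distance to $v$. Jensen's inequality now yields $E\|\check v-v\|^4\le C/n$.

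Because
$$\frac2{\check v}-\frac v{\check v^2}-\frac1v=-\frac{(\check v-v)^2}{v\check v^2},$$
the matrix (3.7) has, given blocks 1 and 4, bias $O(e+\|\check v-v\|^2)$ and variance $O(1/n)$. Truncation of eigenvalues is a projection onto a convex set containing $\Sigma$, so it does not increase the error. □

**LEMMA 6.4.** *If $d\ge2$, then for all unit vectors $u,\tilde u$ and all finite sequences $b$,*
$$\int|\psi_b(\tilde T)\tilde Z-\psi_b(T)Z|\,d\lambda\le C|b|\,|\tilde u-u|.$$

PROOF. Move from $u$ to $\tilde u$ at unit speed along a shortest arc of the sphere. The velocity is orthogonal to the current direction, so $|\dot T|\le(1-T^2)^{1/2}$ and $|\dot Z|\le1$. The derivative of $\psi_b(T)Z$ therefore has norm at most $(1-T^2)|\psi_b'(T)|+|\psi_b(T)|$. By (3.2),
$$(1-t^2)\psi_b'=(d+1)t\psi_b-\sum b_kp_k.$$
Here $\|\sum b_kp_k\|=|b|$. Also, since $d\ge2$,
$$\int|\psi_b|\,d\pi\le\|\psi_b\|_*\Big(\int\frac{d\pi}{1-t^2}\Big)^{1/2}\le C|b|.$$
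Integrate first over $\lambda$ and then along the arc. □

**LEMMA 6.5.** *Uniformly over $\mathcal P_\delta$,*
$$\max_{0\le k\le n}E(\hat U_k-U_k)^2\le\frac Cn,\qquad \sum_{k=0}^n(E\hat U_k-U_k)^2\le\frac Cn,\qquad \sum_{k=1}^nE(\hat H_k-H_k)^2\le\frac Cn .$$

PROOF. Let $K$ also denote the operator on $L^2(\pi)$ with kernel $K$. It averages over the intervals of the partition, so it is a self-adjoint contraction and preserves uniform bounds. As in the proof of Lemma 6.3, $\|Kv-v\|^2\le C/n$.

Put $A_l(t)=E_\lambda(\omega_lV\mid\tilde T=t)$, a bounded function. Given blocks 1–5, $\hat U_k$ is a $U$-statistic with mean
$$\int p_kA_1\,KA_2\,d\pi.\tag{6.3}$$
The conditional expectations of its kernel given one of the two observations are
$$\hat w_1\tilde\varepsilon^2\,(p_kKA_2)(\tilde T)\quad\text{and}\quad \hat w_2\tilde\varepsilon^2\,K(p_kA_1)(\tilde T).$$
Both have bounded second moments. The kernel itself has second moment at most $C\iint p_k(t)^2K(t,t')^2\,d\pi\,d\pi=Cn$. Hoeffding's variance formula bounds the conditional variance by $C(1/n+n/n^2)$.

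Given block 1, (6.3) is linear in each of the independent functions $\omega_1,\omega_2$, with a coefficient function bounded in $L^2(\lambda)$. Two applications of Lemma 6.2 bound its variance by $C/n$.

The mean of (6.3) given block 1 is $\int p_k\bar A_1K\bar A_2\,d\pi$, where $\bar A_l=v+O(e+n^{-1/2})$ uniformly. Bessel's inequality gives
$$\sum_k\{E(\hat U_k\mid\tilde\beta)-U_k\}^2\le\|\bar A_1K\bar A_2-v^2\|^2\le C(e^2+1/n).$$
The first two assertions follow.

For the third, condition on the $\sigma$-field $\mathcal G$ generated by blocks 1, 4 and 5. We have $\int p_k'(\tilde T)^2|\tilde Z|^2d\lambda\le\nu_k$. Using (M3) for block 6 and Lemma 6.2 for block 2, we get
$$\operatorname{var}(\hat H_k\mid\mathcal G)\le\frac C{n\nu_k}.$$
These bounds sum to $O(1/n)$.

Put $e'=e+|\tilde\Sigma-\Sigma|+n^{-1/2}$. By (6.2), Lemma 6.2 and then Lemma 6.4,
$$\sum b_kE(\hat H_k\mid\mathcal G)=\int\psi_b(\tilde T)\tilde Z^\top\{\chi+O(e')\}\,d\lambda=\sum b_kH_k+O(|b|e').$$
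Taking the supremum over $|b|=1$ gives $\sum_k\{E(\hat H_k\mid\mathcal G)-H_k\}^2\le Ce'^2$. Lemma 6.3 completes the proof. □

The next lemma identifies the gain.

**LEMMA 6.6.** *Let $P\in\mathcal P_\delta$. There is a linear functional $\Phi$ on finite sequences with*
$$\Big|\Phi(b)-\sum b_k(H_k-U_k)\Big|\le C|b|n^{-1/2}\tag{6.4}$$
*and the following property. For nonrandom $b$ and measurable $v_0:[-1,1]\to[1/M,M]$, put $Q=Q_{\mathcal C}(v_0,b)$, $\tau=\|\psi_b\|_*$ and $\rho=\|v_0-v\|+n^{-1/2}$. Then*
$$nE|Q|^2\le C\tau^2,\qquad |EQ|\le\frac{C\tau\rho}{\sqrt n},\qquad E(S_{\mathcal C}^\top\Omega Q)=\frac\gamma{2r}\Phi(b)+O(\tau\rho).\tag{6.5}$$

PROOF. Given blocks 1–5, $Q$ has variance $O(\tau^2/n)$ and mean
$$\int\omega_1\,v_0(\tilde T)\psi_b(\tilde T)\tilde Z\,\{V-v_0(\tilde T)\}\,d\lambda.\tag{6.6}$$
Given block 1, the variance of (6.6) is $O(\tau^2/n)$ by Lemma 6.2. In its conditional mean, replacing $E\omega_1$ by one causes an error $O\{n^{-1/2}\tau(\rho+e)\}$. By (6.1) and (3.1), the remaining integral equals
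$$\frac1{d+1}\int(1-t^2)v_0v'\psi_b\,d\pi\ \ \tilde\Pi\binom{0}{u-\tilde u}+O(\tau e^2).$$
Since $\tilde\Pi\tilde\beta=0$,
$$\tilde\Pi\binom0{u-\tilde u}=\frac{\tilde\Pi\beta}r=-\frac{\Pi(\tilde\beta-\beta)}r+O(e^2).$$
By (3.3), $\int(1-t^2)vv'\psi_b\,d\pi=\frac12\sum b_kU_k$, and this quantity is $O(\tau)$. Replacing the factor $v$ by $v_0$ changes it by $O(\tau\rho)$. Therefore
$$E(Q\mid\text{block 1})=-\frac{\sum b_kU_k}{2(d+1)r}\,\Pi(\tilde\beta-\beta)+\mathcal R,\qquad E|\mathcal R|^2\le\frac{C\tau^2\rho^2}n.\tag{6.7}$$
The first two bounds in (6.5) follow, because $E\tilde\beta-\beta=O(1/n)$ by Lemma 6.1.

For the third, split $S_{\mathcal C}$ by blocks. Blocks 2–5 contribute zero, since $Q$ does not involve their responses. By (6.7) and Lemma 6.1, block 1 contributes
$$-\frac\gamma{2r}\sum b_kU_k+O(\tau\rho).$$
By (6.2), block 6 contributes
$$E\int\omega_1\frac{v_0(\tilde T)}{v(T)}\psi_b(\tilde T)(\tilde Z^\top\Omega\mathbf X)g'(\eta)\{\kappa+O(e)\}\,d\lambda
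=\frac\gamma{2r}E\int\psi_b(\tilde T)\tilde Z^\top\chi\,d\lambda+O(\tau\rho).$$
Here we first averaged over $\omega_1$. We then used $|v_0(\tilde T)-v(T)|\le|v_0-v|(\tilde T)+Ce$ and the Cauchy–Schwarz inequality.

Thus (6.5) holds with
$$\Phi(b)=E\int\psi_b(\tilde T)\tilde Z^\top\chi\,d\lambda-\sum b_kU_k.$$
Lemma 6.4 gives (6.4). □

For the lower bounds, consider submodels with $\beta=\Gamma\theta$ for a fixed matrix $\Gamma$, and with a nuisance parameter $\xi$ taking finitely many values. Give $\theta$ and $\xi$ independent priors. The density $q$ of $\theta$ is the square of a smooth function with compact support. Denote the data by $\mathcal O$.

**LEMMA 6.7.** *Suppose the likelihood is continuously differentiable in $\theta$, with score $\Gamma^\top S$. Let $\Lambda(\theta,\xi)$ be a matrix of the same size as $\Gamma$, continuously differentiable in $\theta$. Put*
$$F=\Lambda\Gamma^\top S+F_0,\qquad F_0=q^{-1}\operatorname{div}_\theta(q\Lambda),$$
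*with the divergence taken row by row. Then every estimator satisfies, under the joint law,*
$$E|\hat\beta-\beta|_W^2\ge2E\operatorname{tr}(\Gamma^\top W\Lambda)-E|\Lambda\Gamma^\top S|_W^2-E|F_0|_W^2+E|F-E(F\mid\mathcal O,\theta)|_W^2 .$$

PROOF. We may assume that the left side is finite. If $\mathcal L$ is the likelihood, then $Fq\mathcal L=\operatorname{div}_\theta(\Lambda q\mathcal L)$. Integration by parts in $\theta$ gives $E(\hat\beta-\beta)^\top WF=E\operatorname{tr}(\Gamma^\top W\Lambda)$. Hence
$$E|\hat\beta-\beta|_W^2=2E\operatorname{tr}(\Gamma^\top W\Lambda)-E|F|_W^2+E|F-(\hat\beta-\beta)|_W^2.$$
The two parts of $F$ are orthogonal, since $E(S\mid\theta,\xi)=0$. As $\hat\beta-\beta$ is a function of $(\mathcal O,\theta)$, the last term is at least $E|F-E(F\mid\mathcal O,\theta)|_W^2$. □

**PROOF OF LEMMA 4.1.** By (3.3) and Bessel's inequality, $\sum\nu_kU_k^2\le\|(v^2)'\|_*^2\le C$. Thus $\sum_{k>n}U_k^2\le C/n^2$. Truncation and the square root in (3.8) are Lipschitz operations, so
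$$\|\hat v-v\|^2\le C\Big\{\sum_{k\le m}(\hat U_k-U_k)^2+\sum_{m<k\le n}(\hat H_k-H_k)^2+\Delta^2+n^{-2}\Big\}.$$
Also,
$$\|\psi_{\hat D}\|_*^2\le\frac{2\Delta^2}{m^2}+2\sum_k\frac{(\hat D_k-D_k)^2}{\nu_k}.$$
All three assertions now follow from Lemma 6.5 and $\sum1/\nu_k<\infty$. □

**PROOF OF THEOREM 4.1.** Let $N$ be the size of $\mathcal C$, and let $R$ be (3.10) minus $\beta+\Sigma^{-1}S_{\mathcal C}/N$. The error of the final estimator is $\Sigma^{-1}S/n$ plus a weighted average of the three versions of $R$. By convexity, its regret is at most the largest of the three values of
$$2E(S^\top\Sigma^{-1}WR)+nE|R|_W^2.\tag{6.8}$$
Put
$$R'=\hat\beta_{\mathcal C}(\hat a_{\mathcal A})-\beta-\Sigma^{-1}S_{\mathcal C}/N,\qquad\bar\rho^2=E\|\hat v_{\mathcal A}-v\|^2+1/n.$$
Since $\|\hat a-a^*\|\le C(\|\hat v-v\|+e)$, Lemma 6.1, applied conditionally on $\mathcal A$, gives
$$nE|R'|^2+|E(R'S^\top)|\le C\bar\rho^2.\tag{6.9}$$
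For the second term, note that $S_{\mathcal C}$ contributes $O(1/n)$ and $S_{\mathcal B}$ contributes zero. The constant $z^*/N$ is uncorrelated with $S_{\mathcal A}$, so $S_{\mathcal A}$ contributes $O(\bar\rho/\sqrt n)$.

(a) For $\hat\beta^\circ$ we have $R=R'$. Given block 1, the $k$th coefficient in (3.11) has mean $\int p_k\bar A_1d\pi$, in the notation of Lemma 6.5. Its variance is $O(1/n)$, by (M3) and Lemma 6.2. By Jackson's theorem, $v$ is within $Ck_n^{-s}$ of a polynomial of degree at most $k_n$. Hence $\bar\rho^2\le C(k_n/n+k_n^{-2s})$. Now (6.8) and (6.9) prove (a).

(b) Here $R=R'-m\tilde\Sigma_{\mathcal A}^{-1}Q$, with $Q=Q_{\mathcal C}(\hat v_{\mathcal A},\hat D_{\mathcal B})$. Write $\hat D=\hat D_{\mathcal B}$ and $\bar\tau^2=E\|\psi_{\hat D}\|_*^2$. We apply Lemma 6.6 conditionally on $\mathcal A$ and $\mathcal B$. It gives $nE|Q|^2\le C\bar\tau^2$. We claim also that
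$$E(S^\top\Sigma^{-1}W\tilde\Sigma_{\mathcal A}^{-1}Q)=\frac\gamma{2r}\Phi(E\hat D)+O(\bar\tau\bar\rho).\tag{6.10}$$

By the second bound in (6.5), the contribution of $S_{\mathcal A}+S_{\mathcal B}$ is at most
$$Cn^{-1/2}E\Big[(|S_{\mathcal A}|+|S_{\mathcal B}|)\,\|\psi_{\hat D}\|_*\,\big(\|\hat v_{\mathcal A}-v\|+n^{-1/2}\big)\Big]$$
in absolute value. This is $O(\bar\tau\bar\rho)$, by independence of the two folds and the Cauchy–Schwarz inequality within each.

In the contribution of $S_{\mathcal C}$, replacing $\tilde\Sigma_{\mathcal A}$ by $\Sigma$ costs at most
$$CE\big(|\tilde\Sigma_{\mathcal A}-\Sigma|\,\|\psi_{\hat D}\|_*\big)\le C\bar\tau n^{-1/2}.$$
By (6.5), what remains is $(\gamma/2r)E\Phi(\hat D)+O(\bar\tau\bar\rho)$. Linearity of $\Phi$ proves (6.10). It matters here that only the bias of $\hat D$ enters, since $|\hat D-D|$ itself need not be small.

By (6.4) and the last bound of Lemma 4.1,
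$$\Phi(E\hat D)\ge\Delta^2-C\Delta n^{-1/2}-C/n\ge\tfrac12\Delta^2-C/n.$$
On $\mathcal P_\delta$, the ratio $\gamma/r$ lies between positive constants. Using $2m\bar\tau\bar\rho\le m^2\bar\tau^2+\bar\rho^2$ and then Lemma 4.1, we bound (6.8) by
$$C(\bar\rho^2+m^2\bar\tau^2)-c_1m\Delta^2+\frac{Cm}n\ \le\ (C_1-c_1m)\Delta^2+\frac{Cm^2}n .$$
Neither $C_1$ nor $c_1>0$ depends on $m$. Any $m_0\ge(C_1+1)/c_1$ gives (4.1). □

**PROOF OF THEOREM 4.2.** Take $f\equiv1$. In this proof $\delta>0$ denotes a small constant to be chosen. Until it is fixed, $c$ and $C$ depend on neither $\delta$ nor $M$. It suffices to bound the regret averaged over a prior.

(a) Fix the direction $u$ of an interior point at which $W\Pi=0$. Let $\theta=(\beta_0,r)^\top$, so that $\Gamma$ has columns $(1,0^\top)^\top$ and $(0,u^\top)^\top$, and $\Gamma\Gamma^\top=I-\Pi$. Choose $q$ so that $\Gamma\theta\in\Theta$ on its support.

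Let $\varphi\not\equiv0$ be smooth and supported in $(0,1)$. With $k_n$ as in (3.11) and independent uniform signs $\xi_j$, take normal errors with
$$\frac1{v(t)}=1+\sum_{j=1}^{k_n}\xi_j\varphi_j(t),\qquad \varphi_j(t)=\delta k_n^{-s}\varphi(2k_nt-j+1).$$
These laws lie in $\mathcal U$ for small $\delta$ and large $M$. Since $v(T)$ does not depend on $\theta$, the score is $\Gamma^\top S$.

Let $\Sigma_0(\theta)$ be the average of $\Sigma$ over $\xi$. The matrix $\Sigma$ is affine in $\xi$, with coefficients $O(k_n^{-s-1})$. Consequently
$$E|\Sigma-\Sigma_0|^2=O(1/n),\qquad E(\Sigma^{-1}\mid\theta)=\Sigma_0^{-1}+O(1/n).\tag{6.11}$$
By (3.1), $\Sigma_0$ commutes with $\Pi$. Hence $W^{1/2}\Sigma_0^{-1}\Gamma\Gamma^\top=W^{1/2}\Sigma_0^{-1}$.

Apply Lemma 6.7 with $\Lambda=\Sigma_0^{-1}\Gamma/n$. Then $F_0$ does not depend on $\xi$, and $E|F_0|^2=O(n^{-2})$. The first two terms of the bound sum to $E\operatorname{tr}(W\Sigma_0^{-1})/n$. By (6.11), the average regret is at least
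$$\frac{\mathcal V-C}n,\qquad \mathcal V=E\big|\Sigma_0^{-1}\{S-E(S\mid\mathcal O,\theta)\}\big|_W^2.\tag{6.12}$$

Given $(\mathcal O,\theta)$, the vector $\Sigma_0^{-1}S$ is affine in $\xi$, and the coefficient of $\xi_j$ is
$$G_j=\sum_i\varphi_j(T_i)g'(\eta_i)\varepsilon_i\Sigma_0^{-1}\mathbf X_i.$$
The $\varphi_j$ have disjoint supports. The signs are therefore conditionally independent, with log odds
$$L_j=\sum_i\{\operatorname{artanh}\varphi_j(T_i)-\varphi_j(T_i)\varepsilon_i^2\}.$$
Their conditional variances are $1-\tanh^2(L_j/2)\ge1-|L_j|/2$.

Given $(X_i,\theta,\xi)$, the $i$th summand of $L_j$ has mean and second moment $O(\varphi_j(T_i)^2)$, and the $i$th summand of $G_j$ is centered. Since $nk_n^{-2s-1}\asymp1$, we get
$$EL_j^2\le C\delta^2,\qquad E|G_j|^4\le C\delta^4.$$
Furthermore, $\sum_j\varphi_j(T)^2\ge c\delta^2k_n^{-2s}$ on a set of $\lambda$-measure at least $c$. Thin slabs have uniformly small measure, so the integral of $\mathbf X\mathbf X^\top$ over this set is at least a constant multiple of $I$. It follows that $\sum_jE|G_j|_W^2\ge c\delta^2k_n$. Therefore
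$$\mathcal V\ge\sum_jE\{|G_j|_W^2(1-|L_j|/2)\}\ge(c\delta^2-C\delta^3)k_n.$$
Fix $\delta$ small. Then (6.12) gives the regret bound.

Finally, $\hat\beta-\beta$ is a function of $(\mathcal O,\theta)$, so $E|\hat\beta-\beta-\Sigma_0^{-1}S/n|_W^2\ge\mathcal V/n^2$. By (6.11), $E|(\Sigma^{-1}-\Sigma_0^{-1})S/n|^2=O(n^{-2})$. The triangle inequality gives (4.2).

(b) Take $\theta=\beta$ and $\Gamma=I$. Choose $\xi_0$ such that $\mu+\xi_0\ge1$ on $\Theta\times B$. For $\xi\ge\xi_0$, let $Y+\xi$ have, given $X$, a gamma distribution with mean $\mu+\xi$ and shape $\alpha\ge4$. The constants below do not depend on $\alpha$. We have $\sigma^2(\mu)=(\mu+\xi)^2/\alpha$, and the score for $\beta$ is $S$. Moreover, $\Sigma=\alpha N_\xi$ and $\Sigma^{-1}S=\sum_il_\xi(X_i)\varepsilon_i$, where
$$N_\xi=E\frac{g'(\eta)^2\mathbf X\mathbf X^\top}{(\mu+\xi)^2},\qquad l_\xi(X)=\frac{g'(\eta)N_\xi^{-1}\mathbf X}{(\mu+\xi)^2}.$$

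Fix an interior point $\beta$ and a vector $w\ne0$ in the range of $W$. We claim that $w^\top l_\xi$ varies with $\xi$. Otherwise $A=w^\top l_\xi/g'(\eta)$ would be a fixed nonzero function such that $(\mu+\xi)^2A$ is affine in $x$ for every $\xi\ge\xi_0$. Then $A$, $\mu A$ and $\mu^2A$ would all be affine. On a segment parallel to $u$ where $A\ne0$, these three functions are linearly independent, which is impossible.

Consequently there is $\xi_1\ge\xi_0$ such that $\int|\partial_\xi l_\xi|_W^2\,d\lambda\ge c$ at $\xi=\xi_1$, for all $\beta$ in some ball inside $\Theta$. Let $q$ be supported in that ball. Let $\xi$ equal $\xi_1$ or $\xi_2=\xi_1+\delta/\sqrt n$ with equal probabilities, and denote the two likelihoods by $\mathcal L_1,\mathcal L_2$.

Apply Lemma 6.7 with $\Lambda=\Sigma^{-1}/n$. Its first two terms sum to $E\operatorname{tr}(W\Sigma^{-1})/n$, and $E|F_0|^2\le C/(\alpha n)^2$. Put $G=\sum_i(l_{\xi_2}-l_{\xi_1})(X_i)\varepsilon_i$. The expected conditional variance of $\Sigma^{-1}S$ given $(\mathcal O,\beta)$, measured in $|\cdot|_W$, is
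$$\iint|G|_W^2\frac{\mathcal L_1\mathcal L_2}{2(\mathcal L_1+\mathcal L_2)}\,q\ \ge\ \frac14\iint|G|_W^2\min(\mathcal L_1,\mathcal L_2)\,q,$$
where the integrals are over the data and $\beta$. Using $|y+y'|_W^2\ge\frac12|y|_W^2-|y'|_W^2$ to remove $F_0$, we find that the average regret is at least
$$\frac1{8n}\iint|G|_W^2\min(\mathcal L_1,\mathcal L_2)\,q-\frac C{\alpha^2n}.\tag{6.13}$$

Under $\mathcal L_1$, $G$ is a sum of independent centered terms, with
$$E|G|_W^2\ge c\delta^2/\alpha,\qquad E|G|^4\le C\delta^4/\alpha^2.$$
With $Y_0=(Y+\xi)/(\mu+\xi)$, the score for $\xi$ in one observation is
$$\frac{(\alpha-1)/Y_0+\alpha Y_0-2\alpha}{\mu+\xi}.$$
Its conditional variance is $2\alpha/\{(\alpha-2)(\mu+\xi)^2\}\le4$. Since $\alpha\ge4$, the square root of the density is continuously differentiable in $\xi$, including at the endpoint of the support. Integrating its derivative and using subadditivity of squared Hellinger distance gives $\int(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_2})^2\le\delta^2$. Hence $\int(\mathcal L_1-\mathcal L_2)_+\le\delta$.

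By the Cauchy–Schwarz inequality,
$$\int|G|_W^2\min(\mathcal L_1,\mathcal L_2)\ge(c-C\sqrt\delta)\,\delta^2/\alpha.$$
Fix $\delta$ so that this is positive. Next fix $\alpha$ so large that (6.13) is at least a positive multiple of $1/n$. Finally, choose $M_0$ so large that these gamma laws satisfy (M2) and (M3). □
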